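# Single-commodity Robust Network Design in Planar Graphs: An Approximation Scheme for Any Fixed Number of Scenarios

Claude

*Autonomous unpublished manuscript*

In the single-commodity Robust Network Design problem (RND), integer capacities of minimum cost must be installed on an undirected graph so that each of $K$ supply/demand scenarios can be routed. We give a deterministic polynomial-time approximation scheme for planar graphs and every fixed $K$. The number of terminals is unrestricted, and costs and balances may be encoded in binary. Neither assumption can simply be dropped: RND is APX-hard in general graphs with two scenarios, and on cycles when $K$ is part of the input. The main tool is a planar separator theorem with portals on many distance scales. After a small change in cost, the flow through such a separator can be recorded with a constant average number of bits per portal and scenario, however large that flow is.

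## 1 Introduction

A network that serves different traffic patterns at different times must be large enough for each of them. Its cost therefore depends on how well the patterns share capacity.

An instance of RND consists of a connected undirected graph $G=(V,E)$ with $n$ nodes, rational costs $c_e\ge0$, and balances $b:V\to\mathbb Z^K$ with $\sum_v b(v)=0$. Each coordinate of $b$ is a *scenario*, and nodes with $b(v)\ne0$ are *terminals*. We seek capacities $u\in\mathbb Z_+^E$ of minimum cost under which every scenario has a feasible flow. We may assume that $G$ is simple and, after contractions, that $c>0$.

Orient the edges arbitrarily. A *flow* is a map $f:E\to\mathbb Z^K$, and $\operatorname{div}f(v)$ is its net outflow at $v$. Write $|y|=\max_q|y^q|$ for $y\in\mathbb Z^K$. By flow integrality, the problem is

$$\mathrm{OPT}(b)=\min\Big\{\sum_{e\in E}c_e\,|f(e)|\ :\ \operatorname{div}f=b\Big\}.\tag{1}$$

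Solutions for balances $b'$ and $b''$ add up to a solution for $b'+b''$.

Álvarez-Miranda, Cacchiani, Lodi, Parriani and Schmidt [2] found that geometric instances with many terminals and only five or ten scenarios already defeat a general-purpose solver. They proposed a heuristic that comes without a performance guarantee. Their instances raise the question of whether a two-dimensional network with few scenarios can be designed almost optimally in polynomial time.

**Contribution of the paper.** We answer this question for planar graphs.

**Theorem 1.** *Given an RND instance on a planar graph and $\varepsilon\in(0,1)$, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $(nK/\varepsilon)^{O(K^2/\varepsilon^2)}$ times a polynomial in the input length.*

The planar problem is strongly NP-hard for $K=2$, so it has no fully polynomial scheme unless P = NP. The random geometric graphs of [2] have crossing edges, so they are not covered as they stand.

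**Organization of the paper.** Section 2 discusses earlier work, and Section 3 explains the assumptions of Theorem 1. Section 4 proves the separator theorem. Section 5 presents the algorithm, and Section 6 lists open questions. A preprocessing lemma is proved in the Appendix.

## 2 Related Literature

Exact methods for RND were developed by Buchheim, Liers and Sanità [7] and by Cacchiani et al. [9]. Sanità [21] proved NP-hardness for three scenarios. Solving the scenarios separately gives a $K$-approximation, and tree embeddings [15] give an $O(\log n)$-approximation. We know of no earlier polynomial-time approximation scheme for planar RND with any fixed $K\ge2$.

Planar approximation schemes exist for Steiner tree [6], for Steiner forest [5], which is RND with one unit source and one unit sink per scenario, and for several connectivity problems [19]. The schemes in [5, 6] contract a cheap set of edges and buy it afterwards. This does not carry over to (1), because a contracted edge may attract a large flow, and every unit of that flow must be paid for.

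Another approach uses portals, as in Arora's Euclidean scheme [3]. Planar metrics embed with expected distortion $1+\varepsilon$ into graphs of polylogarithmic treewidth [13], and Chang et al. [10] obtain treewidth $O(\varepsilon^{-1}\log^3n)$. For polynomially bounded balances, a dynamic program that stores the flow at every portal then takes quasi-polynomial time. It would do so even with $O(\log n)$ portals. We therefore control both the number of portals and the information stored at them.

Several ingredients are borrowed. Sparse covers of planar graphs are due to Klein, Plotkin and Rao [17] and to Busch, LaFortune and Tirthapura [8]. Our separator has the shape of Lipton and Tarjan's [18]: two level sets and a few paths. Lemma 4 is a coning argument in the style of Gromov [16]. The count in Lemma 6(c) is analogous to the weak-type estimate for Haar coefficients in [12]. We also use shifting [4], and multiplicative weights as applied to metric embeddings in [11].

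## 3 Complexity

The following simple reductions delimit Theorem 1. The first two start from 3-Dimensional Matching (3DM), as does the one in [21].

**Theorem 2.** *With unit costs, RND is*

1. *NP-hard on planar graphs with $K=2$ and balances in $\{-1,0,1\}$;*
2. *APX-hard on general graphs with $K=2$;*
3. *APX-hard on cycles if $K$ is part of the input.*

*Proof.* Take the element–triple incidence graph of a 3DM instance with three classes of $k$ elements. Give the three classes the balances $(1,0)$, $(0,1)$ and $(-1,-1)$, and give triples the balance zero. Every element needs one unit of incident capacity. In a solution of cost $3k$, each component of the support is thus a star centered at a triple. Its balances sum to zero, so it contains all three elements of the triple. Hence cost $3k$ is attainable exactly when a perfect matching exists. Planar 3DM is NP-complete [14], which proves 1.

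Suppose that each element lies in at most $k_0$ triples. In a solution of cost $(3+\delta)k$, at most $\delta k$ elements have incident capacity above one. Discard the triples containing them. The remaining triples used by the solution form a matching of size at least $(1-k_0\delta)k$. For suitable constants $k_0$ and $\delta>0$, it is NP-hard to distinguish instances with a perfect matching from instances with no matching of this size [20]. This proves 2.

Let $H$ be a cubic graph on $\{1,\dots,k\}$, with $k\ge8$. Define a metric by $D(i,j)=3$ for adjacent nodes and $D(i,j)=2$ for other distinct nodes. On a cycle with edges $1,\dots,k$, give the node between edges $i$ and $i+1$ the balance $D(q,i+1)-D(q,i)$ in scenario $q$. The flows for this scenario are $D(q,\cdot)$ plus a constant. So $u$ is feasible exactly when $u_i+u_j\ge D(i,j)$ for all $i,j$. A solution with a zero entry costs at least $2k-2$. Hence OPT is $k$ plus the vertex cover number of $H$. This number lies in $[k/2,3k/4]$ and is APX-hard to compute [1]. □

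## 4 Separators and Portals

In this section, $G$ is connected and planar, has unit costs, and has $n\ge2$ nodes. All distances $d$ and all diameters are measured in $G$. Balls and spheres are denoted by $B(v,r)$ and $S(v,r)$. The set $N[W]$ consists of $W$ and its neighbors, and $\partial W$ consists of the nodes of $W$ with a neighbor outside $W$. Two sets *touch* if they intersect or are joined by an edge. Constants hidden by $O(\cdot)$ are absolute.

**Lemma 3** ([8], see also [17]). *There are constants $\kappa,\chi\ge1$ with the following property. For every planar graph with positive edge lengths and every $s>0$, one can compute in polynomial time a family $\mathcal U(s)$ of node sets of diameter at most $\kappa s$ such that every node lies in at most $\chi$ sets and every ball of radius $s$ lies in some set.*

Fix a power of two $\lambda\ge600\kappa\chi$, and let $L$ be the least integer with $\lambda^L\ge n$.

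**Lemma 4.** *Let $H$ be a planar graph with nonnegative node weights of total at most one. For each node $v$, let $P_v$ be any path from a fixed node $o$ to $v$. Then deleting at most three of these paths leaves no component of weight above $1/2$.*

*Proof.* We may assume that $H$ has at least four nodes and, after adding edges, is a triangulation. Suppose that the claim fails. We add sets of edges, and sets of faces, modulo two.

For an edge $e=uv$, the even edge set $P_u+P_v+e$ bounds exactly two complementary sets of faces. The graph $H-P_u-P_v$ has a unique component of weight above $1/2$, and all faces incident to it belong to one of the two sets. Let $A_e$ be the other set.

For a face $t$ with edges $e,e',e''$, the set $t+A_e+A_{e'}+A_{e''}$ has empty boundary. It omits the faces incident to the heavy component left by the three paths to the corners of $t$. So it is empty. Summing over all $t$ cancels each $A_e$ and shows that the set of all faces is empty, a contradiction. □

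**Definition 5.** A *portal forest* for $Z\subseteq V$ is a rooted forest whose elements $a$, called *portals*, have a location $p_a\in V$ and a scale $s_a\in\{2^i:i\in\mathbb Z\}$. If $a'$ is the parent of $a$, then $s_{a'}=\lambda s_a$ and $d(p_a,p_{a'})\le s_{a'}$. Each $v\in Z$ is assigned to a portal $a(v)$ with $d(v,p_{a(v)})\le s_{a(v)}$.

Fix node weights $\mu,\nu\ge0$ with $\mu(V)>0$ and $\nu(V)=1$. The weight $\mu$ represents traffic, and $\nu$ is the weight to be separated. Fix an integer $m\ge\max\{200,\log_2n\}$ and put $\tau=\mu(V)/m^2$. We seek a separator with $O(m)$ portals such that moving its traffic to the portals costs $O(m\tau)$.

### 4.1 A Local Scale

A *mark* is a pair $(p,r)$ with center $p\in V$ and radius $r\ge100$. The current marks define

$$\rho(v)=\min_{(p,r)}\frac{r+d(v,p)}{100}.$$

Call $v$ *coarse* if $\rho(v)\ge100$, and *fine* otherwise.

Start with one mark $(o,r_0)$, where $r_0\ge100$ is the least integer for which some node $o$ has $\nu(B(o,r_0))>1/2$. While some coarse node $v$ satisfies

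$$\mu(S(v,k))>\tau/\rho(v)\quad\text{for all integers }k\in[\rho(v),2\rho(v)],$$

add the mark $(v,\rho(v))$.

**Lemma 6.** *The process terminates, and the following hold at its end.*

(a) *$1\le\rho\le n$, and $|\rho(u)-\rho(v)|\le d(u,v)/100$.*

(b) *Every coarse node $v$ has an integer $k_v\in[\rho(v),2\rho(v)]$ with $\mu(S(v,k_v))\le\tau/\rho(v)$ and $\nu(B(v,k_v))\le1/2$.*

(c) *At most $4m^2$ marks are added.*

(d) *If $\rho(v)\le s$, then $B(v,200s)$ contains $o$, or it contains the centers of marks whose radii are at most $100s$ and sum to at least $s$.*

*Proof.* Part (a) follows from the definition.

We prove (c) at any stage of the process, which also gives termination. If $(p',r')$ is added after $(p,r)$, then $100r'\le r+d(p,p')$. So $r'\le r/24$ whenever $B(p,3r)$ meets $B(p',3r')$.

Insert the balls $B(p,2r)$ of the added marks in reverse order, and call the unions of the components of their intersection graph *groups*. By induction, a group lies in $B(p,3r)$, where $(p,r)$ is its last inserted mark. Indeed, each group met by a new ball $B(p,2r)$ has diameter at most $6r/24=r/4$.

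If the new ball meets at most one group, then at least $(r-1)-(r/4+1)\ge r/2$ of its spheres with radius in $[r,2r]$ were uncovered. It thus covers new $\mu$-weight at least $\tau/2$. This happens at most $2m^2$ times. Every other insertion reduces the number of groups, so there are at most $2m^2$ of those as well.

The bound on $\mu$ in (b) is the stopping rule. If $\nu(B(v,k_v))>1/2$, then $r_0\le k_v$, and this ball meets $B(o,r_0)$. Hence $\rho(v)\le3k_v/100$, a contradiction.

For (d), start at a mark attaining $\rho(v)$. Its radius and its distance from $v$ are at most $100s$. Every added mark $(p,r)$ has an earlier mark $(p',r')$ with $r'+d(p,p')=100r$. Follow these predecessors until the radii seen sum to at least $s$, or the first mark is reached. The additional distance traveled and all radii seen are at most $100s$. □

Call a fine node *heavy* if $\mu(v)>\tau$. Put

$$\omega(v)=\begin{cases}\lfloor\sqrt{\mu(v)/\tau}\rfloor&\text{if $v$ is heavy},\\ \rho(v)\mu(v)/\tau&\text{otherwise},\end{cases}\qquad F_j=\{v:\rho(v)\le\lambda^j\}.$$

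Then $\omega\le\rho\mu/\tau$ everywhere, $F_{-1}=\emptyset$ and $F_L=V$.

Let $\operatorname{cov}_i(Z)$ be the least number of sets of diameter at most $\lambda^{i+1}$ that cover $Z\cap F_i$. Let $\operatorname{pack}_i(Z)$ be the largest size of a subset of $Z\cap F_i$ whose pairwise distances exceed $4\lambda^{i+1}$. Clearly $\operatorname{pack}_i\le\operatorname{cov}_i$. We measure separators by the subadditive function

$$\operatorname{price}(Z)=\omega(Z)+\sum_{i=0}^L\operatorname{pack}_i(Z).$$

### 4.2 Cells

We next cover each $F_j$ by connected sets whose boundaries are cheap on average.

**Lemma 7.** *For $j=0,\dots,L$, there are connected sets $C$, called cells of level $j$, with weights $\beta(C)\ge1$, such that:*

(a) *The cells of level $j$ cover $F_j$, and every node lies in at most $\chi$ of them. For each of them, $N[C]$ lies in $F_{j+1}$ and has diameter at most $\lambda^{j+1}/\chi$.*

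(b) *A cell of level $j$ satisfies $\omega(\partial C)+\sum_{i=0}^j\operatorname{cov}_i(\partial C)\le\beta(C)$.*

(c) *The weights of all cells sum to $O(m^2)$.*

*Proof.* We construct the levels in increasing order. There are no cells of level $-1$. For $U\in\mathcal U(600\lambda^j)$ and an integer $\theta\in[200\lambda^j,400\lambda^j)$, to be chosen below, put

$$U_\theta=\{v:d(v,V\setminus U)>\theta\}.$$

Let $W$ be the union of $U_\theta$ and all cells of level $j-1$ that meet it. The new cells are the components of $G[W]$ that contain a ball $B(v,200\lambda^j)$ with $v\in F_j$.

By induction, $N[W]\subseteq U$. Every ball $B(v,600\lambda^j)$ lies in some $U$, and then $B(v,200\lambda^j)\subseteq U_\theta$. Together with Lemmas 3 and 6(a), these facts give (a).

Call a cell $C'$ of level $j-1$ *crossing* if it meets $U_\theta$ and $N[C']\not\subseteq U_\theta$. Put $Y_j=F_{j+1}\setminus F_{j-1}$ and

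$$\beta(C)=1+\omega(C\cap\partial U_\theta\cap Y_j)+\sum_{C'\subseteq C\text{ crossing}}\beta(C').$$

Let $z\in\partial C$, so that $z$ has a neighbor outside $W$. If $z$ lies in a cell $C'$ of level $j-1$ that meets $U_\theta$, then $C'\subseteq C$ is crossing and $z\in\partial C'$. Otherwise $z\in\partial U_\theta$, and $z$ lies in no cell of level $j-1$, so $z\in Y_j$. Since $\operatorname{cov}_j(\partial C)\le1$, part (b) follows by induction.

A node lies in $\partial U_\theta$ for at most one $\theta$. A cell $C'$ is crossing for at most $\lambda^j/\chi$ values of $\theta$, and only if $C'\subseteq U$. For each $U$, choose $\theta$ to minimize the sum of $\beta(C)-1$ over its cells, which are disjoint. Let $n_j$ be the number of cells of level $j$, and let $\beta_j$ be their total weight. Averaging over $\theta$ and summing over $U$ gives

$$\beta_j\le n_j+\frac{\chi\lambda\,\mu(Y_j)}{200\,\tau}+\frac{\beta_{j-1}}{200}.$$

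Every node lies in at most two sets $Y_j$. Moreover, Lemma 6(d) gives

$$n_j\le\chi\Big(1+\sum_{(p,r):\ r\le100\lambda^j}r/\lambda^j\Big).$$

Summing the geometric series and using Lemma 6(c), we obtain $\sum_jn_j=O(L+m^2)$. This proves (c). □

### 4.3 Chains

A *piece* is one of the following sets, with the stated *length*:

- a single coarse node $v$, with length $1/\rho(v)$;
- a single fine node $v$, with length $1+\omega(v)$;
- a cell $C$ with $\nu(C)\le1/2$ and $\beta(C)\le m$, with length $\beta(C)$.

Every length is at most $2m$. By Lemma 7(a) and (c), only $O(m)$ cells are not pieces. A *chain* is a sequence of pieces in which consecutive pieces touch. Its length is the sum of their lengths.

**Lemma 8.** *For every chain of length at most $4m$, there is a set $Z$ of price $O(m)$ such that a component of $G-Z$ with $\nu$-weight above $1/2$ cannot meet the chain.*

*Proof.* In each maximal run of coarse single nodes, replace the first node $v$ and the next $\lfloor\rho(v)\rfloor$ nodes by $B(v,k_v)$, and continue in the same way. The ball contains the replaced nodes. Except at the end of a run, their total length is at least $1/2$. All other pieces have length at least one. We therefore obtain $O(m)$ connected sets with a connected union. Remove duplicates and all sets contained in another one.

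Let $Z$ be the union of the boundaries $\partial W$ of the remaining sets $W$. A component of $G-Z$ that meets $W$ lies in $W\setminus\partial W$, which has $\nu$-weight at most $1/2$. It remains to bound the price.

Give a ball $B(v,k_v)$ or a fine node $v$ the least level $j$ with $v\in F_j$. Every remaining set $W$ of level $j$ then has diameter at most $\lambda^{j+1}$ and satisfies $N[W]\subseteq F_{j+1}$. Furthermore,

$$\sum_W\Big(\omega(\partial W)+\sum_{i=0}^{\operatorname{level}(W)}\operatorname{cov}_i(\partial W)\Big)=O(m).\tag{2}$$

For cells and fine nodes, this follows from their lengths. A ball $W$ of level $j$ has $\omega(\partial W)\le2$ by Lemma 6(a) and (b). If it meets $F_i$, then $\rho(v)\le2\lambda^i$, so $i\ge j-1$ and $\operatorname{cov}_i(\partial W)\le1$. This proves (2).

Fix $i$. Call $W$ *large* if its level is at least $i$, and *small* otherwise. Let $Y\subseteq Z\cap F_i$ have at least two nodes and pairwise distances above $4\lambda^{i+1}$. We claim that each $y\in Y$ satisfies one of two conditions:

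1. $y$ is within distance $\lambda^{i+1}+1$ of $\partial W\cap F_i$ for some large $W$;
2. the small sets meeting $B(y,\lambda^{i+1})$ satisfy $\sum_W2\lambda^{\operatorname{level}(W)-i}\ge1$.

If $y$ lies in no small set, condition 1 holds. Otherwise, let $X$ be the component of the union of the small sets that contains $y$. If $X$ leaves $B(y,\lambda^{i+1})$, it contains a node at each distance $0,\dots,\lambda^{i+1}$ from $y$, which gives condition 2. If it does not, then $X$ is not the whole union, so some small $W'\subseteq X$ touches a large $W$. Since $W'$ is connected and not contained in $W$, the set $N[W']\subseteq F_i$ contains a node of $\partial W$. This gives condition 1.

Each covering set counted by $\operatorname{cov}_i(\partial W)$ accounts for at most one $y$ in condition 1. Each small set contributes to at most one $y$ in condition 2. Hence

$$\operatorname{pack}_i(Z)\le1+\sum_{W\text{ large}}\operatorname{cov}_i(\partial W)+\sum_{W\text{ small}}2\lambda^{\operatorname{level}(W)-i}.$$

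Summing over $i$ and using (2) completes the proof. □

### 4.4 The Separator

**Lemma 9.** *There is a set $Z$ of price $O(m)$ such that every component of $G-Z$ has $\nu$-weight at most $1/2$.*

*Proof.* Let $D(v)$ be the least length of a chain whose first piece contains $o$ and whose last piece contains $v$. Put $I_t=\{v:D(v)\le t\}$ and $Z_t=N[I_t]\setminus I_t$.

For a piece $W$, we have $D(v)\le D(u)+\operatorname{length}(W)$ whenever $u\in N[W]$ and $v\in W$. So the values of $t$ for which $Z_t$ meets $W$ lie in an interval of length $\operatorname{length}(W)$. Also, $\omega(v)\operatorname{length}(\{v\})=O(\mu(v)/\tau)$ for every node $v$. By Lemma 7(c), and since only $O(m)$ cells are not pieces, the function

$$\omega(Z_t)+\#\{\text{cells meeting }Z_t\}$$

has integral $O(m^2)$ over every interval of length $m$. This function bounds $\operatorname{price}(Z_t)$ from above.

Let $t^*$ be a median of $D$ with respect to $\nu$. Choose $t_1\in[t^*-m,t^*)$ and $t_2\in[t^*,t^*+m)$ so that $Z_{t_1}$ and $Z_{t_2}$ have price $O(m)$.

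For each $v\in I_{t_2}$, take a shortest chain to $v$ and an $o$–$v$ path $P_v$ in its union. This path lies in $I_{t_2}$. Remove the longest initial part of the chain of length at most $t_1$, if there is one. The removed part lies in $I_{t_1}$, and the remaining tail has length at most $t_2-t_1+2m\le4m$.

Apply Lemma 4 to $G[I_{t_2}]$, and apply Lemma 8 to the tails of the selected paths. Let $Z$ be the union of the resulting sets, $Z_{t_1}$ and $Z_{t_2}$. A component of $G-Z$ with weight above $1/2$ would lie in $I_{t_2}\setminus I_{t_1}$ and avoid the tails. It would then avoid the selected paths, contrary to Lemma 4. □

**Theorem 10.** *Let $G$ be a connected planar graph with unit costs and $n\ge2$. Let $\mu,\nu_1,\nu_2\ge0$ be rational node weights with $\mu(V)>0$, and let $m\ge\max\{200,\log_2n\}$ be an integer. In time polynomial in $m$ and the input length, one can find $Z\subseteq V$ and a portal forest for $Z$ such that:*

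1. *every component of $G-Z$ has $\nu_i$-weight at most $\nu_i(V)/100$, for $i=1,2$;*
2. *the forest has $O(1)$ trees and $O(m)$ portals, with scales in $[1/(\lambda m^2),4\lambda^2n]$;*
3. *$\sum_{v\in Z}\mu(v)s_{a(v)}=O(\mu(V)/m)$.*

*Proof.* First take $Z$ from Lemma 9. For $i=0,\dots,L$, choose a maximal subset of $Z\cap F_i$ with pairwise distances above $4\lambda^{i+1}$. Place a portal of scale $4\lambda^{i+1}$ at each of its nodes. Maximality provides a parent on the next level, and level $L$ has a single portal.

Assign $v\in Z$ to a nearest portal on the least level $i$ with $v\in F_i$. Its scale is at most $4\lambda^2\rho(v)$, so $\mu(v)s_{a(v)}=O(\tau\omega(v))$ unless $v$ is heavy. If $v$ is heavy, attach below this portal a path of portals located at $v$, ending at the first scale that is at most $\tau/\mu(v)$, and reassign $v$ to its end. This path has $O(\omega(v))$ portals. The tree has $O(m)$ portals in total, and $\sum_{v\in Z}\mu(v)s_{a(v)}=O(m\tau)$.

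Whenever a component violates property 1, apply this construction to $G$, with the violated weight restricted to that component and normalized. For each weight, seven rounds of at most 100 applications suffice. Take the union of the separators and of the trees.

All steps run in polynomial time. In particular, $\theta$, the sets $Z_t$ and the triples of paths each range over polynomially many choices. □

## 5 Approximation Algorithm

The algorithm has three phases. The first removes large numbers from the input. The second builds a list of recursive decompositions. The third runs a dynamic program on each of them.

### 5.1 Reduction Phase

Call an instance *normalized* if it has unit costs and $n\ge\max\{2,\mathrm{OPT},K/\varepsilon\}$.

**Lemma 11.** *With a loss of a factor $1+O(\varepsilon)$, a planar instance reduces deterministically to polynomially many normalized planar instances. Each has $K$ scenarios and $(nK/\varepsilon)^{O(1/\varepsilon)}$ nodes.*

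The proof is in the Appendix. From now on, the instance is normalized. Set

$$m=\lceil C_0K\varepsilon^{-1}\log_2n\rceil,\qquad \delta=\varepsilon/(5K),$$

where $C_0$ is a sufficiently large absolute constant.

### 5.2 Decomposition Phase

Let $x\in\mathbb R_+^E$ be a vector of variables, standing for the unknown optimal capacities. The construction is guided by a fixed rational vector $\bar x\ge1$ with $\sum_e\bar x_e=2|E|$. A bar denotes evaluation at $x=\bar x$.

We build a rooted tree of *regions*. Each region $R$ has the following data.

- A *load* $x^R$, whose entries $x_e^R$ are linear forms in $x$ with nonnegative coefficients. Put $M_R=\sum_ex_e^R$, the *mass* of $R$, and $\mu_R(v)=\sum_{e\ni v}x_e^R$.
- A set $V_R$ of nodes whose original balances belong to $R$.
- A *ledger*, which consists of *free nodes* and *entries*. An entry is a non-root portal created at an ancestor of $R$. Its *age* is the number of regions strictly between that ancestor and $R$.

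The dynamic program will store exact balances at free nodes and rounded balances at entries. A free node has *ledger weight* $m$, and an entry of age $i$ adds weight $10+i$ at its location.

The root has load $x$, the set $V_R=V$ and an empty ledger. A region with $\bar M_R<1$ is a *light leaf*. Every other region is split in five steps.

1. Let $E_0$ consist of the edges with $\bar x_e^R>\bar M_R/100$. Each becomes a child of $R$, called an *edge leaf*, with load $x_e^R$ on that edge alone. Edge leaves have no ledger and are not split.

2. Apply Theorem 10 with $\mu=\nu_1=\bar\mu_R$ and with the ledger weight as $\nu_2$. Define the linear form $\Delta_R=\sum_{v\in Z}\mu_R(v)s_{a(v)}$.

3. Consider as *items* the nodes of $Z$, the edges of $E\setminus E_0$ with both ends in $Z$, and the components of $G-Z$, each with its incident edges from $E\setminus E_0$. Divide the items into two sides, obtaining partitions $V=V_1\cup V_2$ and $E\setminus E_0=E_1\cup E_2$. For both the load $\bar x^R$ and the ledger weight, each side is to receive at most half the total plus twice the largest item. To achieve this, round a vertex of the polytope of fractional divisions into exact halves. It has at most two fractional coordinates.

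4. Define a *connection load* as follows. Put $\mu_R(v)$ on a shortest path from each $v\in Z$ to $p_{a(v)}$. Put $\Delta_R/(ms_a)$ on a shortest path from each non-root portal $a$ to its parent. For $i=1,2$, create a child $R_i$ whose load is the connection load plus the restriction of $x^R$ to $E_i$. Set $V_{R_i}=V_R\cap V_i$.

5. The child $R_i$ inherits the free nodes and entries located in $V_i$. In both children, the new non-root portals become entries, while the locations of the new roots and the ends of the edges in $E_0$ become free. Finally, a node whose entries weigh more than $m$ becomes free, and all entries at free nodes are deleted.

**Lemma 12.** *The tree has depth $O(\log n)$, and every ledger has total weight $O(m)$. The total mass of the leaves is $\sum_ex_e+z\cdot x$ for a vector $z\ge0$ with $z\cdot\bar x\le2\delta|E|$. The light leaves have total mass at most $z\cdot x$.*

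*Proof.* The connection load has mass at most $\Delta_R+O(m)\cdot\lambda\Delta_R/m=O(\Delta_R)$. At $\bar x$, this is $O(\bar M_R/m)$. An item has load at most $\bar M_R/50$, so

$$\bar M_{R_i}\le0.54\,\bar M_R+O(\bar M_R/m)\le0.6\,\bar M_R.$$

This bounds the depth. The masses of the children of $R$ sum to $M_R$ plus twice the mass of the connection load. Hence $z\ge0$, and at $\bar x$ the total mass grows from the root to the leaves by a factor of at most $(1+O(1/m))^{O(\log n)}\le1+\delta$.

Follow an edge $e$ from the root through the sides to which it is assigned. Its load stays at least $x_e$, and $\bar x_e\ge1$, so it ends in an edge leaf. The edge leaves therefore have total mass at least $\sum_ex_e$.

After step 5, each node has ledger weight at most $m$. If $R$ has ledger weight $w$, each side receives at most $0.52w+2m$. Aging multiplies this by at most $1.1$. New entries and free nodes add $O(m)$, and the final cleanup does not increase the weight. So a child has weight at most $0.6w+O(m)$, and induction gives the claim. □

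We remove the dependence on $\bar x$ by multiplicative weights.

**Lemma 13.** *One can construct in polynomial time a list of decompositions such that, for every $x\ge0$, one of them has $z\cdot x\le5\delta\sum_ex_e$.*

*Proof.* Start with edge weights $w_e=1$. In each round, let $\pi=w/\sum_ew_e$ and build the decomposition for $\bar x=1+|E|\pi$. Lemma 12 gives $z\cdot\pi\le2\delta$ and $z_e\le2\delta|E|$. Multiply $w_e$ by $1+z_e/(2\delta|E|)$. The total weight grows by a factor of at most $1+1/|E|$.

Since $1+y\ge2^y$ on $[0,1]$, the vectors $z^1,\dots,z^J$ of the first $J$ rounds satisfy

$$\sum_{i=1}^J\frac{z^i_e}{2\delta|E|}\le\log_2|E|+\frac{J}{|E|\ln2}.$$

For $J=|E|\lceil\log_2(2|E|)\rceil$, their average is at most $5\delta$ in every coordinate. □

### 5.3 Dynamic Programming Phase

Fix a decomposition and an optimal flow $f$, and evaluate all linear forms at $x_e=|f(e)|$. Since $x\le n\bar x$, every mass is at most $6n^2$.

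**Lemma 14.** *There are flows $f^R$ with $|f^R(e)|\le x_e^R$ such that the root has flow $f$ and the flows of the children of $R$ sum to $f^R$. Moreover, $\operatorname{div}f^R$ belongs to a set $\mathcal D(R)$ that can be listed in time $2^{O(Km)}$ without knowing $f$. For the root, $\mathcal D(R)=\{b\}$.*

*Proof.* We proceed from the root downwards. Let $f_i$ be the restriction of $f^R$ to $E_i$, for $i=0,1,2$. Each edge leaf receives its part of $f_0$. Its set $\mathcal D$ consists of the divergences of all flows of norm at most $6n^2$ on its edge.

For $v\in Z$, put $t_v=\operatorname{div}f_1(v)$ if $v\in V_2$, and $t_v=-\operatorname{div}f_2(v)$ if $v\in V_1$. Then $|t_v|\le\mu_R(v)$. With $g=\operatorname{div}(f_1+f_2)$,

$$\operatorname{div}f_1=g\mathbf 1_{V_1}+\sum_{v\in Z}t_v\mathbf 1_v,\qquad \operatorname{div}f_2=g\mathbf 1_{V_2}-\sum_{v\in Z}t_v\mathbf 1_v.$$

*Rounding at the portals.* Suppose that $\Delta_R>0$. Let $Q$ be the largest number $2^i$, $i\in\mathbb Z$, that is at most $\Delta_R/m$. Give portal $a$ the integer unit $\gamma_a=\max\{1,Q/s_a\}$.

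Process the portals bottom-up. Portal $a$ adds the vectors $t_v$ assigned to it and the remainders of its children. A root keeps the whole sum as $y_a$. Any other portal rounds each coordinate toward zero to a multiple of $\gamma_a$, keeps the result as $y_a=\gamma_ak_a$, and passes the remainder to its parent. The remainder has norm at most $Q/s_a$, because it vanishes when $\gamma_a=1$. Consequently,

$$\sum_{a\text{ non-root}}|k_a|\le\sum_a\frac{s_a}{Q}\Big(\sum_{v:\,a(v)=a}\mu_R(v)+\sum_{a'\text{ child of }a}\frac Q{s_{a'}}\Big)\le C_1m\tag{3}$$

for an absolute integer constant $C_1$. If $\Delta_R=0$, all $t_v$ vanish, and we take $\gamma_a=1$ and $y_a=0$.

Let $h$ send $t_v$ from $p_{a(v)}$ to $v$, and send each remainder from the parent portal to the child, along the paths of step 4. Then $h$ is bounded by the connection load, and

$$\operatorname{div}h=\sum_ay_a\mathbf 1_{p_a}-\sum_{v\in Z}t_v\mathbf 1_v.$$

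Set $f^{R_1}=f_1+h$ and $f^{R_2}=f_2-h$. This proves the first assertion. By induction, every node $v$ that is not free in $R$ satisfies

$$\operatorname{div}f^R(v)=b(v)\mathbf 1_{V_R}(v)+\sum_{\text{entries }a\text{ at }v}\pm\gamma_ak_a,\tag{4}$$

with signs determined by the decomposition.

*Counting.* Let $\mathcal D(R)$ contain all balances with sum zero that have norm at most $6n^2$ at the free nodes and the form (4) elsewhere, subject to (3) for the entries of each ancestor. There are $O(1)$ free nodes, which give $n^{O(K)}$ choices.

Let $N_i$ be the number of entries of age $i$. They all come from one ancestor, and $\sum_i(10+i)N_i=O(m)$ by Lemma 12. So only $O(\sqrt m)$ ancestors have entries. For each of them, the vector $(\gamma_a)$ has $O(\log n)$ possible values, because $Q$, the scales and the reciprocals of the scales are at most $n^{O(1)}$. This gives $2^{O(m)}$ choices in total.

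For one scenario and one age with $N_i>0$, at most $(2e(1+C_1m/N_i))^{N_i}$ integer vectors satisfy (3). Since $\ln(1+y)\le i+ye^{-i}$, the logarithm of the product over all ages is at most

$$\sum_{i\ge0}\big((2+i)N_i+C_1me^{-i}\big)=O(m).$$

Taking all $K$ scenarios gives $2^{O(Km)}$ choices, which can be listed directly. □

*Proof of Theorem 1.* For each decomposition of Lemma 13, process the regions bottom-up and compute solutions for the balances $g\in\mathcal D(R)$.

At a leaf, compute an integer minimum-cost flow in $G$ for each scenario of $g$, and install the largest of their values on each edge. At any other region, try all choices of balances for the children that sum to $g$. Add the corresponding solutions and keep the cheapest sum, if one exists. Every solution obtained at the root is feasible for $b$. A region has at most 102 children, so the total time is $2^{O(Km)}=n^{O(K^2/\varepsilon)}$.

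By Lemma 14, the balances $\operatorname{div}f^R$ are among those tried. For these balances, an edge leaf costs at most $M_R$, because its edge is the unique shortest path between its ends. A light leaf costs at most $KM_R$. By Lemmas 12 and 13, some decomposition yields a solution of cost at most

$$\sum_ex_e+K\,z\cdot x\le(1+5K\delta)\,\mathrm{OPT}=(1+\varepsilon)\,\mathrm{OPT}.$$

Lemma 11 extends this to all planar instances, after $\varepsilon$ is divided by a constant. □

## 6 Conclusions and Future Research

Planar RND admits a polynomial-time approximation scheme for every fixed number of scenarios. The same follows for a version with scenario probabilities, a direction suggested in [2]: if only scenarios of a prescribed total probability must be served, one applies Theorem 1 to each admissible subset.

The exponent in the running time is large, and the algorithm is not a practical replacement for the heuristic of [2]. It remains open whether time $f(K,\varepsilon)$ times a fixed polynomial is possible. Extensions to minor-free graphs and to unit disk graphs with Euclidean costs are also left open.

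## Appendix

### Proof of Lemma 11

Here $d$ denotes distance with respect to the costs $c$.

**Separating the cost scales.** Choose $\xi\in[0,1)$ uniformly. For $\theta>0$, contract all edges cheaper than $\theta/n$, and represent each contracted set by its first node in a fixed order of $V$. Take the cover $\mathcal U(\theta)$ of the contracted graph. Map $v$ to a fixed representative in the first set $U$ whose complement has distance above $\xi\theta$ from $v$ in that graph. The resulting map $\varphi_\theta$ satisfies $d(v,\varphi_\theta(v))\le(\kappa+1)\theta$.

The ends of an edge $e=uv$ have different images with probability at most $2\chi c_e/\theta$. Hence $\ell_\theta(e)=d(\varphi_\theta(u),\varphi_\theta(v))$ has expectation $O(c_e)$. It is always at most $c_e+O(\theta)$, and it vanishes if $\theta>nc_e$.

Put $\Lambda=\lceil2n/\varepsilon\rceil$ and $J=\lceil1/\varepsilon\rceil$. Independently of $\xi$, choose $\sigma\in\{0,\dots,J-1\}$ uniformly, and let $\theta_i=\Lambda^{\sigma+iJ}$ for $i\in\mathbb Z$. Let $\varphi_\theta b$ be obtained by moving each balance $b(v)$ to $\varphi_\theta(v)$, and define

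$$b_i=\varphi_{\theta_i}b-\varphi_{\theta_{i+1}}b.$$

The map $\varphi_\theta$ is the identity for small $\theta$ and constant for large $\theta$. So $b=\sum_ib_i$, with polynomially many nonzero terms.

Let $f$ be optimal for $b$. The contribution of an edge $e$ to $b_i$ can be routed along two paths at cost at most

$$|f(e)|\cdot\min\{\ell_{\theta_i}(e)+\ell_{\theta_{i+1}}(e),\ O(\theta_{i+1})\}.$$

If no $\theta_i$ lies in $[\varepsilon c_e,nc_e]$, these costs sum to at most $(1+O(\varepsilon))c_e|f(e)|$. The other case has probability at most $1/J$, and its expected sum is $O(c_e|f(e)|)$. Some choice of $(\sigma,\xi)$ therefore satisfies

$$\sum_i\mathrm{OPT}(b_i)\le(1+O(\varepsilon))\,\mathrm{OPT}(b).$$

There are only polynomially many distinct outcomes, and we try them all.

**Bounding the costs.** Fix $i$, and put $\theta=\theta_i$ and $\Theta=2(\kappa+1)\theta_{i+1}$. Cap all costs at $Kn^2\Theta/\varepsilon$, and round them up to multiples of $\varepsilon\theta/n^2$.

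The sets of representatives are nested, so distinct terminals of $b_i$ have distance at least $\theta/n$. An optimal solution with acyclic flows thus has capacities at most $n\,\mathrm{OPT}(b_i)/\theta$. Since $|E|\le3n$, the new optimum is at most $(1+3\varepsilon)\mathrm{OPT}(b_i)$.

Conversely, take a solution of new cost $W$. Its total capacity on capped edges is at most $\varepsilon W/(Kn^2\Theta)$. Consider the components formed by the edges of original cost at most $\Theta$. The balances $b_i$ sum to zero in each of them.

In each scenario, decompose the flow into unit source–sink paths. Viewed as arcs between these components, the paths form a circulation, which splits into cycles of at most $n$ arcs. Delete every cycle in which some path uses a capped edge. The unserved balances still sum to zero in each component, and they can be routed inside the components at cost at most $n\Theta$ per unit. This gives a solution without capped edges, of original cost at most $(1+\varepsilon)W$.

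After rescaling, the new costs are positive integers of size $(nK/\varepsilon)^{O(1/\varepsilon)}$.

**Bounding the balances.** Write $c,b$ for the current data. Let $f^0$ consist of minimum-cost flows for the individual scenarios, and let $A$ be the sum of their costs. Then $\mathrm{OPT}\le A\le K\,\mathrm{OPT}$. Put $Q=\lfloor\varepsilon A/(Kc(E))\rfloor$.

If $Q\ge1$, replace $b$ by $b'=\operatorname{div}\lfloor f^0/Q\rfloor$. Capacities $u$ for $b$ give capacities $\lceil u/Q\rceil+1$ for $b'$, and capacities $u'$ for $b'$ give capacities $Q(u'+1)$ for $b$. The loss is $O(Qc(E))=O(\varepsilon)\mathrm{OPT}$. If $Q=0$, keep $b$. In both cases the resulting optimum is $O(Kc(E)/\varepsilon)$.

Finally, subdivide each edge $e$ into $c_e$ unit edges, and attach a pendant path long enough to make the instance normalized. The new nodes have balance zero, so neither operation changes the problem. The graph remains planar and has $(nK/\varepsilon)^{O(1/\varepsilon)}$ nodes. □
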